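# Global κ-exponential stabilization of surface ships by a single actuator: a generic criterion and the role of non-diagonal inertia/damping matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask when the position, heading and velocities of a surface ship can all be stabilized by one fixed, reversible actuator. The model has three degrees of freedom, linear damping, and full inertia and damping matrices. Outside a proper algebraic set of parameters, two explicit inequalities are necessary and sufficient. If they fail, no control law of any kind gives local asymptotic stability. If they hold, a continuous periodic feedback with arbitrarily small thrust gives global κ-exponential stability, and a Lipschitz feedback of position and heading alone gives global uniform asymptotic stability despite small parameter errors. For port–starboard symmetric hulls, one tunnel thruster suffices whenever it lies strictly between the centres of sway inertia and sway resistance. With diagonal matrices and sway damping at least equal to surge damping, no position of that thruster works.

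## 1. Introduction

Point stabilization of underactuated ships [1] has been studied with two inputs, a surge force and a yaw moment. Time-varying laws were first obtained for diagonal inertia and damping matrices [2-4], and unknown parameters were treated in [5]. Ma [6] achieved global stabilization with non-diagonal matrices, through a transformation that removes the off-diagonal terms from the critical part of the dynamics. Pettersen and Krstić [7] recently obtained time-invariant laws in polar coordinates by reducing the ship to a unicycle.

Much less is known for one input, which is the situation after an actuator failure. An undamped planar body with one reversible thruster can be controllable through large motions [8], and single-motor boats with passive flippers can follow waypoints [9]. Neither fact gives Lyapunov stability of a pose. Single-input mechanical systems also meet quadratic obstructions to small-time local controllability [10-12], so the general existence theorem for periodic stabilizers [13] is unavailable. We know of no earlier full-state stabilizer, or stabilizability criterion, for a ship with one fixed actuator.

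This work gives both. The off-diagonal terms, which are a nuisance in [6], turn out to decide the answer. An oscillating thrust makes the ship drift, and the direction of the drift depends on the frequency. We encode this dependence in a space of polynomials of degree at most two. Assuming that a constant thrust turns the ship, we prove the following.

- If this space is nonzero and all its nonzero members change sign, the ship is globally κ-exponentially stabilizable (Theorem 1).
- If it contains a positive polynomial of degree two, the ship is not even locally stabilizable (Theorem 2).
- For generic parameters one of these cases occurs, and three determinants tell which (Theorem 3).

Theorems 4 and 5 apply the results to a tunnel thruster and to a single propeller. For the ship simulated in [6], deleting the off-diagonal entries reverses the answer for both actuators.

Several tools are borrowed. Reaching linearly uncontrollable directions through quadratic terms is studied by Brockett [14] and, for periodic feedback, by Coron and Rivas [15]. Small oscillatory inputs for mechanical systems appear in [16], and homogeneous scaling for exponential convergence in [2,17]. Our first transformation is a one-input counterpart of the variable $z$ of [6] and the zero-sideslip point of [7].

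Section 2 formulates the problem. Section 3 constructs the controllers, and Section 4 proves the converse. Section 5 treats symmetric hulls, Section 6 gives examples, and Section 7 concludes.

**Notations:** $R(\psi)$ is the planar rotation through $\psi$, $J=R(\pi/2)$, and $\operatorname{sat}(a)=\max\{-1,\min\{1,a\}\}$. The mean of a periodic function is written $\langle\cdot\rangle$.

A system with state $\chi$ and continuous right-hand side is globally uniformly asymptotically stable (**GUAS**) if every solution is bounded by one class-$\mathcal{KL}$ function of $(|\chi(t_0)|,t-t_0)$. It is globally κ-exponentially stable (**GKES**) if this bound can be taken as $\kappa(|\chi(t_0)|)e^{-\gamma(t-t_0)}$, with $\kappa$ of class $\mathcal K$ and $\gamma>0$ [18].

A control system is locally asymptotically controllable (**LAC**) if, for every neighbourhood of the origin, each sufficiently small initial state can be driven asymptotically to the origin, without leaving that neighbourhood, by a locally integrable input. A system that is not LAC has no asymptotically stabilizing feedback, whether discontinuous, time-varying, dynamic or hybrid.

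## 2. Problem formulation

Let $X\in\mathbb R^2$ be the position, $\psi$ the heading, and $\nu=(u,v,r)^T$ the surge, sway and yaw velocities. As in [6], $\psi$ is a real variable. The state is $\chi=(X,\psi,\nu)$, and the model is

$$\dot X=R(\psi)\begin{bmatrix}u\\ v\end{bmatrix},\qquad \dot\psi=r,\qquad M\dot\nu+C(\nu)\nu+D\nu=bf, \tag{1}$$

$$C(\nu)=\begin{bmatrix}0&0&-(M\nu)_2\\0&0&(M\nu)_1\\(M\nu)_2&-(M\nu)_1&0\end{bmatrix}.$$

The only input is the scalar thrust $f$, which may have either sign. The constant vector $b\in\mathbb R^3$ describes the actuator. We assume:

A1) $M=M^T>0$ and $D+D^T>0$. No entry of either matrix need vanish.

A2) The vector $e=D^{-1}b$ has $e_3\ne0$, so a small constant thrust turns the ship.

The objective is to *decide whether a feedback law for $f$ can make the origin of (1) asymptotically stable, and if so, to make it GKES.*

Put $s=i\omega$, $\lambda=\omega^2$ and $n=(n_u,n_v,n_r)^T=\operatorname{adj}(sM+D)\,b$. Define

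$$F(\lambda)=-\operatorname{Re}\left[C(\bar n)n+\frac{\bar n_r}{s}\,D\,(-n_v,\;n_u,\;0)^T\right],\qquad \mathcal P=\{w^TF:\ w\in\mathbb R^3,\ w^Tb=0\}. \tag{2}$$

Since $n$ is quadratic in $s$, the vector $F$ is a polynomial of degree at most two in $\lambda$. The space $\mathcal P$ has dimension at most two. We use two conditions.

**(S)** $\mathcal P\neq\{0\}$, and every nonzero member of $\mathcal P$ takes both signs on $(0,\infty)$.

**(O)** Some member of $\mathcal P$ has degree two and is positive on $[0,\infty)$.

With $A=M^{-1}D$, $\beta=M^{-1}b$ and $g(\nu)=-M^{-1}C(\nu)\nu$, the velocity equation reads

$$\dot\nu=-A\nu+g(\nu)+\beta f. \tag{3}$$

By A1, the matrix $-A$ is Hurwitz.

## 3. Point stabilization

We use two coordinate transformations to isolate the drift. We then construct periodic inputs that assign it, and close the loop. Replacing $(b,f)$ by $(-b,-f)$ if necessary, we take $e_3>0$.

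Define

$$L\nu=\begin{bmatrix}u-e_1r/e_3\\ v-e_2r/e_3\end{bmatrix},\qquad K=LD^{-1}M,\qquad X_c=\frac1{e_3}\begin{bmatrix}-e_2\\ e_1\end{bmatrix}.$$

The map $LD^{-1}$ is onto $\mathbb R^2$ and has kernel $\mathbb Rb$. The first transformation is

$$Z=X+(R(\psi)-I)X_c+R(\psi)K\nu. \tag{4}$$

We extend real quadratic forms to complex vectors by $q(z)=q(\operatorname{Re}z)+q(\operatorname{Im}z)$. Then $q(az)=|a|^2q(z)$ for $a\in\mathbb C$.

**Lemma 1.** *Along (1),*

$$\dot Z=R(\psi)q(\nu),\qquad q(\nu)=rJK\nu-LD^{-1}C(\nu)\nu. \tag{5}$$

*The vector $Q(\lambda):=q(n)$ equals $LD^{-1}F(\lambda)$. Hence $\mathcal P=\{\eta^TQ:\eta\in\mathbb R^2\}$.*

**Proof.** The derivative of $X+R(\psi)X_c$ is $R(\psi)L\nu$, and $K\dot\nu=-L\nu-LD^{-1}C(\nu)\nu$. This gives (5).

Since $(sM+D)n$ is a multiple of $b$, we have $Kn=-Ln/s$. Using $\operatorname{Re}(|n_r|^2/s)=0$, we get

$$\operatorname{Re}[\bar n_rJKn]=-\operatorname{Re}\left[\frac{\bar n_r}{s}L(-n_v,n_u,0)^T\right].$$

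Thus $Q=LD^{-1}F$. Finally, the rows $\eta^TLD^{-1}$ are exactly those that annihilate $b$. □

The second transformation is

$$W=Z+R(\psi)P(\nu),\qquad P(\nu)=\int_0^\infty q(e^{-At}\nu)\,dt. \tag{6}$$

The map $\chi\mapsto(W,\psi,\nu)$ is a global diffeomorphism fixing the origin.

When $\dim\mathcal P=1$, the values of $Q$ lie on a line. We then take components of planar vectors in a rotated basis for which $Q_2\equiv0$. This does not change the matrix $R(\psi)$.

**Lemma 2.** *There are a $2\times3$ matrix $N$, with rows $N_1,N_2$, and a homogeneous cubic map $H$ such that*

$$\dot W=R(\psi)\,[fN\nu+H(\nu)], \tag{7}$$

$$\bar Q(\omega):=\tfrac12\operatorname{Re}\,N(i\omega I+A)^{-1}\beta=\frac{Q(\omega^2)}{2|\det(i\omega M+D)|^2}. \tag{8}$$

*If $Q_2\equiv0$, then $\zeta=\Gamma\nu:=(N_2\nu,\,N_2A\nu,\,N_2A^2\nu)^T$ satisfies*

$$\dot\zeta=-A_2\zeta+\Gamma g(\nu), \tag{9}$$

*where $A_2$ is the companion matrix of the characteristic polynomial of $A$.*

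**Proof.** By (6), $dP(\nu)[A\nu]=q(\nu)$. Hence (7) holds with $N\nu=dP(\nu)[\beta]$ and $H=rJP(\nu)+dP(\nu)[g(\nu)]$.

Along the periodic solution of $\dot\nu=-A\nu+\beta f$ with $f=\cos\omega t$, we have $\dot P=-q+fN\nu$. Therefore $\langle fN\nu\rangle=\langle q\rangle$, which is (8).

Suppose $Q_2\equiv0$, and let $T_2(s)=N_2(sI+A)^{-1}\beta$. By (8), $T_2(s)=-T_2(-s)$ as rational functions. The two sides have their poles in opposite open half-planes and vanish at infinity, so $T_2\equiv0$. Thus $\Gamma\beta=0$. The Cayley–Hamilton theorem gives $\Gamma A=A_2\Gamma$, and (9) follows. □

Write $\xi=(\psi,\nu)$. We define weights $k_i$ and leading terms $G_i$ of (7) as follows.

- If $\dim\mathcal P=2$, set $(k_1,k_2)=(2,2)$ and $G_i=fN_i\nu$. The variable $\zeta$ is omitted throughout.
- If $\dim\mathcal P=1$, set $(k_1,k_2)=(2,3)$, $G_1=fN_1\nu$ and $G_2=\psi fN_1\nu+f\zeta_1+H_2(\nu)$.

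In both cases $G_i(a\xi,a^2\zeta,af)=a^{k_i}G_i(\xi,\zeta,f)$. Expanding $R(\psi)$ in (7) shows that, for bounded $a>0$,

$$\xi,f=O(a),\quad \zeta=O(a^2)\quad\Longrightarrow\quad \dot W_i=G_i+O(a^{k_i+1})=O(a^{k_i}). \tag{10}$$

Given a periodic input $f^*$ of zero mean, let $\nu^*$ and $\zeta^*$ be the periodic solutions of

$$\dot\nu^*=-A\nu^*+\beta f^*,\qquad \dot\zeta^*=-A_2\zeta^*+\Gamma g(\nu^*). \tag{11}$$

Let $\psi^*$ be the zero-mean primitive of $r^*$, and put $\xi^*=(\psi^*,\nu^*)$.

**Lemma 3.** *Under (S), there is a zero-mean trigonometric polynomial $f^*(t,p)$, with fixed rational frequencies and coefficients smooth in $p\in[-1,1]^2$, such that $\langle G(\xi^*,\zeta^*,f^*)\rangle=p$.*

**Proof.** Distinct frequencies contribute additively to $\langle f^*N\nu^*\rangle$. A sinusoid of amplitude $a$ and frequency $\omega$ contributes $a^2\bar Q(\omega)$.

*Case $\dim\mathcal P=2$.* By (S) and continuity, no closed half-plane through the origin contains $\bar Q(\omega)$ for all rational $\omega>0$. These vectors therefore generate $\mathbb R^2$ as a convex cone.

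Choose finitely many rational frequencies $\omega_m$ and weights $y_m^{\pm i}\ge0$ such that $\sum_m y_m^{\pm i}\bar Q(\omega_m)$ is $\pm$ the $i$th unit vector. Discard any frequency whose four weights vanish, and put

$$y_m(p)=\sum_{i=1}^2\left[(2+p_i)y_m^{+i}+2y_m^{-i}\right]>0.$$

Then $f^*=\sum_m\sqrt{y_m(p)}\cos\omega_mt$ has the required mean.

*Case $\dim\mathcal P=1$.* Choose rational $\omega_\pm>0$, neither twice the other, with $\bar Q_1(\omega_+)>0>\bar Q_1(\omega_-)$. For small rational $\Omega>0$, take

$$f^*=a_+[\cos\omega_+t+\cos(\omega_++\Omega)t]+a_-\cos\omega_-t-a_0\Omega\sin\Omega t.$$

The function $G_2$ is cubic in this input. Its mean comes only from triples of frequencies with a vanishing signed sum. For small $\Omega$, the only such triple, repetitions allowed, is $(\omega_+,\omega_++\Omega,\Omega)$. Hence $\langle G_2\rangle=c(\Omega)a_+^2a_0$ for some coefficient $c(\Omega)$.

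To compute it, set $a_+=a_0=1$ and $a_-=0$. The slow sinusoid contributes $O(\Omega)$ to $f^*$, $\nu^*$ and $\zeta^*$, and it contributes $e_3\cos\Omega t+O(\Omega)$ to $\psi^*$. Consequently

$$c(\Omega)=e_3\langle f^*N_1\nu^*\cos\Omega t\rangle+O(\Omega)=\frac{e_3}{2}\left[\bar Q_1(\omega_+)+\bar Q_1(\omega_++\Omega)\right]+O(\Omega).$$

Fix $\Omega$ so small that both $c(\Omega)$ and the bracket are positive. For general amplitudes we also have

$$\langle G_1\rangle=a_+^2\left[\bar Q_1(\omega_+)+\bar Q_1(\omega_++\Omega)\right]+a_-^2\bar Q_1(\omega_-)+a_0^2\Omega^2\bar Q_1(\Omega).$$

Set $a_0=p_2/(c(\Omega)a_+^2)$ and solve $\langle G_1\rangle=p_1$ for $a_-^2$. For a sufficiently large fixed $a_+$, the solution is positive on $[-1,1]^2$, so its square root is smooth. □

**Remark 1.** In the second case the ship drifts along one body axis only, in either direction according to the frequency. Modulating this drift in step with a slow yaw oscillation produces the transverse motion, as in parallel parking.

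We can now define the controllers. Given a gain $k_0>0$, put $\Phi(t,p)=f^*(t,p)+k_0\psi^*(t,p)$. Given exponents $j_1,j_2$ and $Y\in\mathbb R^2\setminus\{0\}$, define

$$\rho(Y)=\min\Big\{1,\max_i|Y_i|^{1/j_i}\Big\},\qquad p_i(Y)=-\operatorname{sat}\frac{Y_i}{\rho(Y)^{j_i}},\qquad \varphi(t,Y)=\delta\rho(Y)\,\Phi(t,p(Y)).$$

Set $\rho(0)=0$ and $\varphi(t,0)=0$. The two control laws are

$$f=-\varepsilon\operatorname{sat}(k_0\psi/\varepsilon)+\varphi(t,W),\qquad (j_1,j_2)=(k_1,k_2), \tag{12}$$

$$f=-\varepsilon\operatorname{sat}(k_0\psi/\varepsilon)+\varphi(t,X),\qquad (j_1,j_2)=(1,1). \tag{13}$$

Both are continuous and periodic in time. Law (13) uses no velocity measurement. Its term $\varphi$ is homogeneous of degree one on the unit square and is globally Lipschitz in $Y$, with constant $O(\delta)$.

**Theorem 1.** *Assume A1, A2 and (S). Choose $k_0$, then $\varepsilon$, then $\delta$, positive and sufficiently small. Then $|f|\le2\varepsilon$ under both laws, and the following hold.*

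*(a) Law (12) makes (1) GKES.*

*(b) Law (13) makes (1) GUAS, with $|\chi(t)|=O(t^{-1/(k_2-1)})$. The same law does so for every ship in a neighbourhood of $(M,D,b)$. When $\dim\mathcal P=1$, this last assertion is restricted to ships for which $Q_2\equiv0$ still holds.*

**Proof.** We treat both laws together. Until Step 5, constants are independent of $\varepsilon$, $\delta$ and the window length $T$ introduced below.

*Step 1: an absorbing set.* Take $\delta$ so small that $|\varphi|\le\varepsilon/16$. Then $|f|\le2\varepsilon$. Since $C(\nu)$ is skew-symmetric, $E=(\nu^TM\nu)^{1/2}$ satisfies

$$E\dot E=-\nu^TD\nu+\nu^Tbf.$$

Hence solutions exist for all forward time, and a set $\{E\le c_1\varepsilon\}$ is forward invariant and is reached in finite time.

In that set, $\theta=\psi+(D^{-1}M\nu)_3$ satisfies

$$|\theta-\psi|\le c_2\varepsilon,\qquad \dot\theta=e_3f+O(\varepsilon^2),$$

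where $c_1,c_2$ do not depend on $k_0$. Take $k_0c_2<1/4$. If $k_0|\theta|\ge\varepsilon/2$, then $\psi$ has the sign of $\theta$ and $k_0|\psi|\ge\varepsilon/4$. For small $\varepsilon$, $|\theta|$ then decreases at a rate of at least $e_3\varepsilon/8$.

Therefore

$$\mathcal U=\{E\le c_1\varepsilon,\ k_0|\theta|\le\varepsilon/2\}$$

is a forward invariant neighbourhood of the origin. The time needed to reach it, and the excursion before doing so, are bounded on bounded sets of initial states. In $\mathcal U$ we have $|\xi|=O(\varepsilon)$, and the saturation of $\psi$ is inactive. We work in $\mathcal U$ from now on.

*Step 2: the fast variables.* Since $W-X=O(|\xi|)$, both laws have the form

$$f=-k_0\psi+\varphi(t,W)+O(\delta|\xi|).$$

Thus

$$\dot\xi=A_1\xi+B_1\varphi(t,W)+O(|\xi|^2+\delta|\xi|), \tag{14}$$

where $(A_1,B_1)$ represents $\dot\psi=r$, $\dot\nu=-A\nu+\beta(-k_0\psi+\varphi)$. At $k_0=0$, the spectrum of $A_1$ consists of that of $-A$ and a simple zero. This zero moves to $-k_0e_3+O(k_0^2)$, so $A_1$ is Hurwitz for small $k_0$.

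The periodic response of $(A_1,B_1)$ to $\Phi(\cdot,p)$ is $\xi^*(\cdot,p)$. For a nearby ship as in (b), keep $\Phi$ fixed and redefine $W,\zeta,G,\xi^*,\zeta^*$ and $f^*=\Phi-k_0\psi^*$ using that ship's parameters. These objects depend continuously on the parameters. On a sufficiently small compact neighbourhood, all our constants are therefore uniform, and Lemma 3 gives

$$|\langle G_i(\xi^*,\zeta^*,f^*)\rangle-p_i|\le\tfrac14,\qquad p\in[-1,1]^2. \tag{15}$$

Let $P_1A_1+A_1^TP_1=-I$ and $P_2A_2+A_2^TP_2=I$. From here on, $\rho$ and $p$ are evaluated at $W$. For small $\varepsilon$ and $\delta$, equations (14) and (9) give, with some $c>0$,

$$\frac d{dt}(\xi^TP_1\xi)^2\le-c|\xi|^4+O(\delta\rho|\xi|^3),\qquad \frac d{dt}\zeta^TP_2\zeta\le-\tfrac12|\zeta|^2+O(|\xi|^4).$$

For a small fixed $c_0>0$, put $U=[(\xi^TP_1\xi)^2+c_0\zeta^TP_2\zeta]^{1/4}$. Then $|\xi|=O(U)$, $|\zeta|=O(U^2)$ and $U=O(|\xi|^{1/2})$. Moreover, there are $\gamma>0$ and $c_3\ge1$ such that

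$$\dot U\le-\gamma U\qquad\text{whenever } U\ge c_3\delta\rho\text{ and }U>0. \tag{16}$$

By (10),

$$|\dot W_i|=O\big((U+\delta\rho)^{k_i}\big). \tag{17}$$

*Step 3: an invariant region.* Suppose $W\ne0$ and $U\le2c_3\delta\rho$. Since $j_i\le k_i$, (17) gives $|\dot W_i|=O(\delta^2\rho^{j_i})$. Hence, almost everywhere,

$$|\dot\rho|=O(\delta^2\rho),\qquad |\dot p|=O(\delta^2). \tag{18}$$

For small $\delta$, (16) and (18) show that $U/\rho$ decreases when $c_3\delta\rho\le U\le2c_3\delta\rho$. Also, (18) prevents $\rho$ from reaching zero in finite time. Thus

$$\mathcal S=\mathcal U\cap\{W\ne0,\ U\le c_3\delta\rho\}$$

is forward invariant.

*Step 4: progress over one window.* Let $T$ be a multiple of the period of $\Phi$, and suppose $\delta T\le1$. Consider a solution that is in $\mathcal S$ at time $t_1$. Put $\rho^0=\rho(t_1)$, $p^0=p(t_1)$ and $a=\delta\rho^0$.

On $[t_1,t_1+T]$, (18) gives

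$$\varphi(t,W)=a[\Phi(t,p^0)+O(\delta)],\qquad \xi=O(a),\qquad \zeta=O(a^2).$$

Divide (14) by $a$ and subtract the equation of $\xi^*(t,p^0)$. The difference solves a Hurwitz linear system with bounded initial value and forcing $O(\delta)$. Next divide (9) by $a^2$ and compare it with (11). For some fixed $\gamma'>0$, we obtain

$$|\xi/a-\xi^*|+|f/a-f^*|+|\zeta/a^2-\zeta^*|=O\big(e^{-\gamma'(t-t_1)}+\delta\big).$$

Substituting in (10) and integrating yields

$$W_i(t_1+T)-W_i(t_1)=a^{k_i}\left[T\langle G_i(\xi^*,\zeta^*,f^*)\rangle+O(1+\delta T)\right].$$

The last error term is at most a constant $c_4$ independent of $T$ and $\delta$. Fix $T\ge\max\{1,4c_4\}$, and then take $\delta\le1/T$.

Let $z_i$ and $z_i'$ be the values of $W_i/(\rho^0)^{j_i}$ at the two ends of the window. By (15),

$$z_i'=z_i-h_i(\operatorname{sat}z_i+\sigma_i),\qquad |\sigma_i|\le\tfrac12,\qquad h_i=T\delta^{k_i}(\rho^0)^{k_i-j_i}\le1.$$

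For $0\le h\le1$ we have $|z-h\operatorname{sat}z|\le\max\{|z|,1\}-h$. Therefore

$$|z_i'|\le\max\{|z_i|,1\}-h_0,\qquad h_0=\tfrac12T\delta^3(\rho^0)^{k_2-j_2}. \tag{19}$$

If $\rho^0=1$, then $\max_i|W_i|$ decreases by at least $T\delta^3/2$ over the window. If $\rho^0<1$, then both $|z_i|\le1$, and

$$\rho(t_1+T)\le(1-h_0)^{1/3}\rho^0. \tag{20}$$

For law (12), $h_0$ is constant, so (20) gives geometric decay. For law (13), it gives $\rho(t_1+T)\le\rho^0-\frac16T\delta^3(\rho^0)^{k_2}$, and hence decay of order $t^{-1/(k_2-1)}$.

*Step 5: the global estimate.* All design parameters are now fixed. Let $\Lambda=U+\max_i|W_i|^{1/j_i}$. Consider nonzero initial states in a bounded subset of $\mathcal U$. The constants $c$ below may depend on this subset, but the exponential rates do not.

Let $t_1\le\infty$ be the first time at which $U\le c_3\delta\rho$. Before $t_1$, $U$ decays exponentially by (16), $W$ stays bounded by (17), and $\rho<U/(c_3\delta)$. Hence

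$$\Lambda(t)\le c\Lambda(t_0)e^{-\gamma(t-t_0)},\qquad t_0\le t\le t_1. \tag{21}$$

If $t_1$ is finite, the state at $t_1$ is either zero or in $\mathcal S$. In the latter case, Step 4 applies on successive windows, and (17)–(18) control the values within each window. For $t\ge t_1$ this gives, with some $\gamma_1>0$,

$$\Lambda(t)\le c\Lambda(t_1)e^{-\gamma_1(t-t_1)}\quad\text{under (12)},$$

$$\Lambda(t)\le c\min\{\Lambda(t_1),(1+t-t_1)^{-1/(k_2-1)}\}\quad\text{under (13)}.$$

In particular, $\Lambda(t)\le c\Lambda(t_0)$ as long as the state is nonzero. No solution can therefore leave the origin, as one sees by letting $t_0$ decrease to a supposed departure time.

Combining these bounds with (21) gives exponential decay under (12). Under (13) it gives uniform stability and the stated uniform rate: distinguish whether $t_1$ lies before or after $(t_0+t)/2$.

On bounded subsets of $\mathcal U$ we have $|\chi|\le c\Lambda$ and $\Lambda\le c|\chi|^{1/3}$. Together with Step 1, this proves both assertions. □

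Law (13) also gives practical tracking of slow references, which need not be feasible, under small disturbances.

**Corollary 1.** *Under the assumptions of Theorem 1, evaluate (13) at $X_e=R(-\psi_d)(X-X_d)$ and $\psi_e=\psi-\psi_d$, and add a disturbance force to $bf$ in (1). For all $R_1>R_2>0$ there are $s_0,T_0>0$ with the following property. If $|\dot X_d|$, $|\dot\psi_d|$ and the disturbance are bounded by $s_0$, then $|(X_e,\psi_e,\nu)(t_0)|\le R_1$ implies $|(X_e,\psi_e,\nu)(t)|\le R_2$ for $t\ge t_0+T_0$.*

**Proof.** The error satisfies the closed-loop equations with a perturbation of size $O(s_0(1+|X_e|))$. By GUAS, choose $R_3\le R_2$ such that unperturbed solutions from the ball of radius $R_3$ stay within $R_2/2$. Choose $T_0$ such that those from the ball of radius $R_1$ are within $R_3/2$ after time $T_0$.

For small $s_0$, Gronwall's inequality keeps a perturbed solution starting in the latter ball within $R_3/2$ of the unperturbed one for time $T_0$. Apply this on successive intervals. □

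## 4. The obstruction and the generic criterion

We use the strict Kalman–Yakubovich–Popov lemma [19], which needs no controllability assumption. Let $A_3$ be Hurwitz, let $B_3$ be a vector, and let $\Psi(\pi,z)$ be a real quadratic form with $z$ scalar. Suppose that

$$\Psi\big((i\omega I-A_3)^{-1}B_3,\,1\big)>0\qquad\text{for all }\omega\in\mathbb R\cup\{\infty\}.$$

Then there is a quadratic form $S$ such that $\Psi(\pi,z)+dS(\pi)[A_3\pi+B_3z]$ is positive definite.

**Theorem 2.** *Under A1, A2 and (O), system (1) is not LAC, even with unbounded thrust.*

**Proof.** By Lemma 1, the polynomial in (O) is $\eta^TQ$ for some $\eta\neq0$. Decompose $\nu=\pi+\beta z$ with $b^T\pi=0$. The projection $\Pi:\nu\mapsto\pi$ is orthogonal for the inner product defined by $M$. Equation (3) gives

$$\dot\pi=A_3\pi+B_3z+\Pi g(\nu),\qquad A_3=-\Pi A|_{b^\perp},\quad B_3=-\Pi A\beta.$$

The thrust does not appear here. The matrix $A_3$ is Hurwitz because $\pi^TMA_3\pi=-\pi^TD\pi$.

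Take $\Psi(\pi,z)=\eta^Tq(\pi+\beta z)$. For finite $\omega$, the nonzero vector $\hat\nu=(i\omega I-A_3)^{-1}B_3+\beta$ satisfies $(i\omega M+D)\hat\nu\in\mathbb Cb$. It is therefore a multiple of $n$, and $\eta^Tq(\hat\nu)$ is a positive multiple of $\eta^TQ(\omega^2)>0$.

At $\omega=\infty$ we have $\hat\nu=\beta$. The number $(\det M)^2\eta^Tq(\beta)$ is the coefficient of $\lambda^2$ in $\eta^TQ$, so it is also positive.

The lemma supplies a form $S$. By (5), the function $V=\eta^TZ+S(\pi)$ satisfies

$$\dot V\ge c|\nu|^2-O\big((|\psi|+|\nu|)|\nu|^2\big),\qquad c>0,$$

for every input. Thus $V$ cannot decrease in a fixed neighbourhood of the origin.

Start at rest with $\psi=0$ and an arbitrarily small $X$ satisfying $\eta^TX>0$. Then $V\ge\eta^TX(t_0)>0$ as long as the solution stays in that neighbourhood. Since $V(0)=0$, the solution cannot converge to the origin without leaving it. □

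Write $F=F^{(0)}+F^{(1)}\lambda+F^{(2)}\lambda^2$, and define

$$\mu_0=\det(b,F^{(1)},F^{(2)}),\quad \mu_1=\det(b,F^{(2)},F^{(0)}),\quad \mu_2=\det(b,F^{(0)},F^{(1)}). \tag{22}$$

**Theorem 3.** *Assume A1 and $e_3\,\mu_0\mu_1(\mu_0\mu_2-\mu_1^2)\ne0$, which excludes only a proper algebraic set of parameters $(M,D,b)$. The following are equivalent:*

*(i) System (1) is LAC.*

*(ii) $\mu_0\mu_1>0$ and $\mu_0\mu_2>\mu_1^2$.*

*(iii) For every positive bound on the thrust, a continuous periodic state feedback respecting that bound makes (1) GKES.*

*Under (ii), condition (S) holds with $\dim\mathcal P=2$, so Theorem 1(b) applies to all nearby ships.*

**Proof.** Cramer's identity in $\mathbb R^3/\mathbb Rb$ gives $\sum_m\mu_mF^{(m)}\in\mathbb Rb$. Since $\mu_0\ne0$, the space $\mathcal P$ has dimension two. It is therefore the kernel of the functional

$$\mathcal L(a_0+a_1\lambda+a_2\lambda^2)=(\mu_0a_0+\mu_1a_1+\mu_2a_2)/\mu_0.$$

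Suppose (ii) holds. Then $\mathcal L$ is integration against the gamma density with mean $\mu_1/\mu_0$ and variance $(\mu_0\mu_2-\mu_1^2)/\mu_0^2$. This density is positive on $(0,\infty)$, so every nonzero polynomial in the kernel changes sign there. Hence (S) holds, and Theorem 1 gives (iii). Clearly (iii) implies (i).

Suppose (i) holds. By Theorem 2, the kernel of $\mathcal L$ misses the convex cone of degree-two polynomials positive on $[0,\infty)$. Thus $\mathcal L$ has one sign on this cone. The closure of the cone contains $1$, $\lambda$ and $(\lambda-a)^2$ for every real $a$. As $\mathcal L(1)=1$, the functional is nonnegative on all of them.

It follows that $\mu_0\mu_1\ge0$ and $\mu_0\mu_2\ge\mu_1^2$. Equality is excluded by assumption, which gives (ii).

Finally, the excluded set is the zero set of a polynomial in $(M,D,b)$. Example 2 below shows that this polynomial is not identically zero. □

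**Remark 2.** If $\mathcal P$ contains a polynomial of degree two, then $F^{(2)}=-(\det M)^2C(\beta)\beta$ is not in $\mathbb Rb$. The reachable space of the linearization lies in $\{M\nu+D(X,\psi)\in\mathbb Rb\}$. The bracket $[f_1,[f_0,f_1]](0)=\pm2(0,g(\beta))$ of the drift field $f_0$ and the input field $f_1$ lies outside this subspace. By Sussmann's necessary condition [11], the ship is not small-time locally controllable with bounded thrust. This applies to all the stabilizable ships in Theorems 3, 4 and 5.

## 5. Port–starboard symmetric ships

We now take the matrices of [6]:

$$M=\begin{bmatrix}m_{11}&0&0\\0&m_{22}&m_{23}\\0&m_{23}&m_{33}\end{bmatrix},\qquad D=\begin{bmatrix}d_{11}&0&0\\0&d_{22}&d_{23}\\0&d_{32}&d_{33}\end{bmatrix}. \tag{23}$$

The centres of sway inertia and sway resistance lie on the centreline at $\ell_m=m_{23}/m_{22}$ and $\ell_d=d_{32}/d_{22}$. Symmetry can place the parameters in the exceptional set of Theorem 3, so we apply Theorems 1 and 2 directly.

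A tunnel thruster at longitudinal position $\ell$ has $b=(0,1,\ell)^T$. Define

$$r_1=m_{22}(\ell-\ell_m),\quad r_0=d_{22}(\ell-\ell_d),\quad v_1=m_{33}-\ell m_{23},\quad v_0=d_{33}-\ell d_{23},$$

$$\alpha(\ell)=r_0(m_{22}v_0+m_{23}r_0)+d_{11}(r_0v_1-r_1v_0). \tag{24}$$

**Theorem 4.** *Assume A1 and (23), and let $b=(0,1,\ell)^T$.*

*(a) Let $\ell\ne\ell_d$. If $(\ell-\ell_m)\alpha(\ell)<0$, Theorem 1 applies, and its part (b) covers all nearby ships and thrusters of the same form. If $(\ell-\ell_m)\alpha(\ell)>0$, the ship is not LAC.*

*(b) The first inequality holds at every position strictly between $\ell_m$ and $\ell_d$.*

*(c) If $M$ and $D$ are diagonal and $d_{22}\ge d_{11}$, the ship is not LAC for any $\ell$.*

**Proof.** Put $a_1=m_{11}s+d_{11}$ and $\Delta_M=m_{22}m_{33}-m_{23}^2>0$. Then

$$n=a_1\,(0,\ v_1s+v_0,\ r_1s+r_0)^T,\qquad (Mn)_2=a_1(\Delta_Ms+m_{22}v_0+m_{23}r_0).$$

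In particular, A2 holds exactly when $\ell\ne\ell_d$. Formula (2) gives $F_2=F_3=0$ and

$$F_1=\operatorname{Re}\left[\overline{(Mn)_2}\,n_r+d_{11}\bar n_rn_v/s\right]=(m_{11}^2\lambda+d_{11}^2)\big(\Delta_Mr_1\lambda+\alpha(\ell)\big). \tag{25}$$

Thus $\mathcal P$ is spanned by $F_1$, and $Q=(F_1/d_{11},0)^T$ for every ship of this form. Condition (S) holds when $r_1\alpha<0$, and (O) holds when $r_1\alpha>0$. This proves (a).

By A1, the numbers

$$M_\ell=m_{33}-2\ell m_{23}+\ell^2m_{22},\qquad D_\ell=d_{33}-\ell(d_{23}+d_{32})+\ell^2d_{22}$$

are positive. Substituting $v_1=M_\ell-\ell r_1$ and $v_0=D_\ell-\ell r_0$ in (24) gives

$$r_1\alpha=r_0r_1(m_{22}D_\ell+d_{11}M_\ell)-r_1^2(r_0^2+d_{11}D_\ell).$$

Between the two centres $r_0r_1<0$, which proves (b).

For diagonal matrices, $\ell_m=\ell_d=0$ and

$$\alpha(\ell)=\ell\,[m_{22}d_{33}(d_{22}-d_{11})+m_{33}d_{11}d_{22}].$$

This proves (c) for $\ell\ne0$. If $\ell=0$, a ship starting at rest keeps $u=r=0$, so its heading cannot be corrected. □

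A twin-screw ship without rudder action that has lost one propeller has $b=(1,0,\ell)^T$ with $\ell\ne0$. Here the off-diagonal terms have the opposite effect.

**Theorem 5.** *Assume A1 and (23), and let $b=(1,0,\ell)^T$ with $\ell\ne0$.*

*(a) Suppose $M$ and $D$ are diagonal. If*

$$\frac{m_{11}}{d_{11}}-\frac{m_{11}}{d_{22}}>\frac{m_{33}}{d_{33}}, \tag{26}$$

*then Theorem 1 applies. If the reverse strict inequality holds, the ship is not LAC.*

*(b) If $d_{23}=d_{32}$, $m_{22}\ge m_{11}$, $d_{22}\ge d_{11}$ and $\ell_m\ne\ell_d$, the ship is not LAC.*

**Proof.** Move the body origin along the centreline to $\ell_m$. This preserves the form of (1), the LAC property, the vector $b$, and $m_{11},m_{22},d_{11},d_{22}$. In both parts we may thus assume $m_{23}=0$ and $d_{23}=d_{32}=d$, with $d=0$ in (a) and $d\ne0$ in (b).

Put

$$a_1=m_{11}s+d_{11},\quad a_2=m_{22}s+d_{22},\quad \Delta=a_2(m_{33}s+d_{33})-d^2,\quad m'=2m_{22}-m_{11}.$$

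Then $n=(\Delta,\,-\ell da_1,\,\ell a_1a_2)^T$, so A2 holds. Formula (2) gives

$$F_1=-\ell^2d\,m_{22}(d_{22}-d_{11})|a_1|^2,\qquad F_2=-\ell h_1,\qquad F_3-\ell F_1=-\ell d\,h_2,$$

where

$$h_1=\operatorname{Re}\frac{\Delta\bar a_1\bar a_2(m_{11}s+d_{22})}{s},\qquad h_2=\operatorname{Re}\frac{\Delta\bar a_1(d_{22}-m's)}{s}-\ell^2m_{22}(d_{22}-d_{11})|a_1|^2.$$

Hence $\mathcal P$ is spanned by $h_1$ and $d\,h_2$. The polynomial $h_1$ is quadratic in $\lambda$, with leading coefficient $m_{11}^2m_{22}^2m_{33}>0$. The polynomial $h_2$ is affine.

If $d=0$, then

$$h_1=|a_2|^2\left[m_{11}^2m_{33}\lambda+m_{33}d_{11}d_{22}-m_{11}d_{33}(d_{22}-d_{11})\right],$$

and (a) follows.

For (b), we first show that

$$\lambda\ge0,\quad h_2(\lambda)=0\quad\Longrightarrow\quad h_1(\lambda)>0. \tag{27}$$

At such a zero, the first term of $h_2$ is nonnegative. At $\lambda=0$, expansion in $s$ shows that $h_1(0)$ equals $d_{22}$ times this term plus $m_{22}d_{11}d_{22}\Delta(0)>0$.

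Now let $\omega>0$. Since $\Delta$ is a Hurwitz quadratic, the argument $\phi$ of $\Delta\bar a_1$ lies in $(-\pi/2,\pi)$. As $\operatorname{Re}(z/s)=\operatorname{Im}z/\omega$, nonnegativity of the first term of $h_2$ implies $\phi\ge\arctan(m'\omega/d_{22})$. The numerator in $h_1$ has argument

$$\phi-\arctan(m_{22}\omega/d_{22})+\arctan(m_{11}\omega/d_{22}).$$

This lies in $(0,\pi)$ because $m'\ge m_{22}\ge m_{11}>0$, which proves (27).

There are three possibilities.

- If $h_2\equiv0$, then $h_1>0$ on $[0,\infty)$ by (27).
- If $h_2$ has no zero on $[0,\infty)$, then $|h_2|\ge|h_2(0)|>0$ there. Adding a large multiple of $h_2$, with the appropriate sign, makes $h_1$ positive.
- If $h_2$ has a simple zero $\lambda_*\ge0$, subtract the multiple of $h_2$ that cancels $h_1'(\lambda_*)$. The resulting quadratic has minimum $h_1(\lambda_*)>0$.

In each case (O) holds, and Theorem 2 applies. □

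## 6. Examples

The values below are evaluations of the preceding formulas. No simulation is involved.

**Example 1.** The ship used in [6] has

$$M=\begin{bmatrix}25.8&0&0\\0&33.8&1.0115\\0&1.0115&2.76\end{bmatrix},\qquad D=\begin{bmatrix}0.9257&0&0\\0&2.8909&-0.2601\\0&-0.2601&0.5\end{bmatrix}.$$

Here $\ell_m\approx0.030$, $\ell_d\approx-0.090$ and $\alpha(\ell)\approx23.02\ell^2+44.41\ell+5.597$. The zeros of $\alpha$ are $\ell_1\approx-1.793$ and $\ell_2\approx-0.136$. For the diagonal parts of the matrices, the two sides of (26) are about $18.95$ and $5.52$. Theorems 4 and 5 give the following comparison.

| Single actuator | Given matrices | Off-diagonal entries deleted |
|---|---|---|
| Tunnel thruster at $\ell$ | GKES is achievable for $\ell<\ell_1$, and for $\ell_2<\ell<\ell_m$ with $\ell\ne\ell_d$ | Not LAC for any $\ell$ |
| Propeller with offset $\ell\ne0$ | Not LAC for any offset | GKES is achievable for every offset |

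The position $\ell=0$ is admissible for the tunnel thruster. Thus the sway force, the one input absent in [6], can stabilize all six states of that ship by itself. By (25), the second-order drift is then forward for frequencies below about $0.245$ rad/s, and backward above.

**Example 2.** Take an oblique thruster with

$$M=I,\qquad D=\begin{bmatrix}1&0&0\\0&4&2\\0&2&4\end{bmatrix},\qquad b=(1,1,4)^T.$$

Then $n=(s^2+8s+12,\ s^2-3s-4,\ 4s^2+18s+14)^T$, $e_3=7/6$, and

$$F=(4\lambda^2-22\lambda-26,\ \ -4\lambda^2-26\lambda+248,\ \ 28\lambda+208)^T.$$

Consequently $(\mu_0,\mu_1,\mu_2)=8\,(124,236,4129)$. Both inequalities of Theorem 3 hold strictly, so the stabilizable parameters contain a nonempty open set.

## 7. Conclusion

For the three-degree-of-freedom ship with linear damping, stabilizability by one fixed reversible actuator is generically decided by two inequalities. In that generic class, local asymptotic controllability already implies global κ-exponential stabilizability with arbitrarily small thrust. For symmetric hulls, the separation between the centres of inertia and resistance can enable a tunnel thruster and disable a propeller, so a diagonal model is unreliable for this question.

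The exponential law requires the exact model, and the proof guarantees only a small decay rate. The results do not cover $e_3=0$ in general, nor the borderline cases in which neither (S) nor (O) holds. For a tunnel thruster on a hull with distinct centres, this leaves at most four positions undecided. Quadratic drag enters at the same order as the drift and may change the criterion. These questions remain open.
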